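\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ahs}{\mathcal{A}^{hs}}
\newcommand{\ind}[1]{[\![#1]\!]}
\DeclareMathOperator{\sgn}{sgn}

\title{Multi-label classification: one classifier attains the optimal guarantees for both Hamming loss and subset accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-label classifier is commonly judged by both Hamming Loss (HL) and Subset Loss (SL, one minus subset accuracy). Wu and Zhu (2020) bounded both measures for kernel methods with $c$ labels. In their bounds, training for one measure costs a factor of up to $c$ in the leading term for the other. Later work reduced the complexity terms, but this factor does not vanish with more data. We remove it. We give a polynomial-time algorithm whose single randomized classifier has HL at most the best empirical Hamming surrogate risk plus $O(t/c+1/n)$, and SL at most the best empirical subset surrogate risk plus
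\[
O\Big(\min\Big\{2^ct/c,\ \sqrt{t/k_*}\Big\}\Big).
\]
Here $n$ is the sample size, $t$ is the normalized squared norm bound divided by $n$, and $k_*$ is the least $k\le c$ with $(ec/k)^k\ge1/t$, or $c$ if there is none. These bounds hold in expectation, and with high probability after adding a confidence term. They require no noise or smoothness condition. For the hinge loss, once the normalized squared norm bound lies between $4c$ and $n$, both rates are optimal up to absolute constants, even among algorithms that pursue only one measure. We also show that the factor $c$ is unavoidable for classifiers that take the sign of a kernel score.
\end{abstract}

\section{Introduction}

In multi-label classification (MLC) a prediction is a vector of $c$ signs. Hamming Loss (HL) charges the fraction of wrong signs, whereas Subset Loss (SL) charges one unit as soon as any sign is wrong. The two measures have different Bayes classifiers \cite{dem}, yet in applications the same predictions are scored by both. It is therefore natural to ask how much of one guarantee must be given up to obtain the other.

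Wu and Zhu \cite{wz} studied this question for kernel classes. Their Theorems 2--4 bound both measures for an algorithm $\mathcal A^h$ that minimizes a Hamming surrogate risk $\hat R^h_S$, and for an algorithm $\mathcal A^s$ that minimizes a subset surrogate risk $\hat R^s_S$. The SL bound of $\mathcal A^h$ starts with $c\hat R^h_S$. The HL bound of $\mathcal A^s$ starts with $\hat R^s_S$. In general one only has $\hat R^h_S\le\hat R^s_S\le c\hat R^h_S$, so each algorithm may lose a factor $c$ on the measure it was not trained for.

Several lines of work give better rates. Wu et al.\ \cite{wllk}, building on \cite{lei}, replaced $\sqrt c$ by $\log^2(nc)$ in the complexity term for the subset surrogate. Zhang and Zhang \cite{zz24,zz25} developed further contraction inequalities for MLC, including faster rates for smooth base losses; see also \cite{rk}. Online gradient descent with online-to-batch conversion \cite{zink,ccg} gives a rate $n^{-1/2}$ without logarithms for either measure alone. Van der Hoeven \cite{gap} showed that randomized predictions can exploit the gap between a multi-class loss and its surrogate, which leads to rates of order $1/n$; see \cite{gap2} for lower bounds. Sakaue et al.\ \cite{sak} extended this idea to structured prediction with Fenchel--Young losses, including HL. These results treat one target loss at a time. Omnipredictors \cite{omni,hty} serve many losses, but take a different action for each. To our knowledge, no earlier result gives one label vector both leading terms.

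We construct such a classifier and determine its best possible rates. Table \ref{tab} summarizes the results.

\begin{table}[ht]
\centering\small
\caption{Guarantees with confidence terms omitted. Here $t=\rho^2\Lambda^2r^2/n$, and $\hat R^h_*$ and $\hat R^s_*$ are the separately minimized empirical surrogate risks. The rate $\Psi\le\sqrt t$ is defined in \eqref{eq:psi}. The last row is for the hinge loss and $4c/n\le t\le1$.}
\label{tab}
\begin{tabular}{llll}
\toprule
Algorithm & Hamming Loss & Subset Loss & Source\\
\midrule
$\mathcal A^h$ & $\hat R^h_*+O(\sqrt t)$ & $c\hat R^h_*+O(c\sqrt t)$ & \cite{wz}\\
$\mathcal A^s$ & $\hat R^s_*+O(\sqrt{ct})$ & $\hat R^s_*+O(\sqrt{ct})$ & \cite{wz}\\
$\mathcal A^s$ & $\hat R^s_*+O(\sqrt t\log^2(nc))$ & $\hat R^s_*+O(\sqrt t\log^2(nc))$ & \cite{wllk}\\
$\Ahs$ & $\hat R^h_*+O(t/c)$ & $\hat R^s_*+O(\Psi)$ & Theorem \ref{thm:main}\\
Any (lower bound) & $\hat R^h_*+\Omega(t/c)$ & $\hat R^s_*+\Omega(\Psi)$ & Theorem \ref{thm:lower}\\
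\bottomrule
\end{tabular}
\end{table}

We make three contributions. (1) We give an algorithm $\Ahs$ that competes with both surrogate optima at once, each with leading constant one. (2) We find the exact order $\Psi$ of the SL guarantee. It changes from linear in $t$ to nearly $\sqrt t$ when $c$ passes about $\frac12\log_2(1/t)$. (3) We prove that for classifiers of the form $\sgn\circ f$ the product of the two leading constants is at least $c/36$.

Section \ref{sec:pre} fixes the setting, and Section \ref{sec:tech} gives the tools and the algorithm. Section \ref{sec:hs} contains the results for HL and SL. Section \ref{sec:rank} explains why Ranking Loss cannot be added as a third measure. Sections \ref{sec:disc} and \ref{sec:conc} discuss scope and conclude. Full proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\textbf{Notations.} We write $[c]=\{1,\dots,c\}$, $(a)_+=\max\{a,0\}$, and $\ind{\cdot}$ for an indicator. The function $\sgn$ acts coordinatewise, with $\sgn(0)=-1$. For $u,u'\in[-1,1]^c$ let $d(u,u')=\frac12\|u-u'\|_1$. On sign vectors this counts disagreements.

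\subsection{Problem setting}
The sample $S=((x_i,y_i))_{i=1}^n$ consists of independent draws from a distribution $D$ on $\mathcal X\times\{\pm1\}^c$. A randomized classifier $H$ assigns to each input a distribution on $\{\pm1\}^c$. A learning algorithm is any map from samples to randomized classifiers.

\subsection{Evaluation measures}
For $(x,y)\sim D$ and $\hat y\sim H(x)$, the Hamming and Subset risks are
\[
R^h_{0/1}(H)=\tfrac1c\,\E\,d(\hat y,y),\qquad R^s_{0/1}(H)=\Pr(\hat y\ne y).
\]
Given a base loss $\ell$, the surrogates of \cite{wz} for a score vector $v\in\mathbb R^c$ are
\[
L_h(v,y)=\frac1c\sum_{j=1}^c\ell(y_jv_j),\qquad L_s(v,y)=\max_{j\in[c]}\ell(y_jv_j).
\]
For a score function $f$, their population means are $R^h(f),R^s(f)$, and their sample means are $\hat R^h_S(f),\hat R^s_S(f)$.

\section{Generalization analysis techniques}\label{sec:tech}

This section states the assumptions and the lemmas, defines the algorithm, and gives a base theorem that holds for every data sequence.

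\begin{assumption}[Hypothesis set and base loss]\label{ass}
\leavevmode
\begin{enumerate}
\item[(1)] The feature map $\phi$ takes values in a Hilbert space and satisfies $\|\phi(x)\|\le r$. The hypothesis set is $\F=\{x\mapsto W^\top\phi(x):\|W\|\le\Lambda\}$, where $W=(w_1,\dots,w_c)$ and $\|W\|^2=\sum_j\|w_j\|^2$.
\item[(2)] The base loss is convex and $\rho$-Lipschitz, and $\ell(u)\ge\ind{u\le0}$ for all $u$.
\end{enumerate}
\end{assumption}

We do not need $\ell$ to be bounded. Our benchmarks are
\[
\hat R^h_*=\inf_{f\in\F}\hat R^h_S(f),\qquad \hat R^s_*=\inf_{f\in\F}\hat R^s_S(f),
\]
and their population versions are $R^h_*$ and $R^s_*$. The two infima may be attained by different functions.

Put $A=\rho^2\Lambda^2r^2$ and $t=A/n$. We assume $0<t\le1$ throughout. Let $k_*$ be the least $k\in[c]$ with $(ec/k)^k\ge1/t$, and let $k_*=c$ if there is none. Define
\begin{equation}\label{eq:psi}
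\Psi=\min\Big\{\frac{2^c\,t}{c},\ \sqrt{\frac t{k_*}}\Big\}.
\end{equation}

\begin{lem}[Reduction to the hinge loss; proof in Appendix \ref{app:lem}]\label{lem:hinge}
There is $a\in[0,\rho]$ such that $\ell(u)\ge(1-au)_+$ for all $u$.
\end{lem}

Replacing $\phi$ by $\phi/r$, $W$ by $arW$, and $\ell$ by the hinge loss $(1-u)_+$ thus increases no surrogate risk. In the algorithm and in all upper bounds we may therefore assume that $\|\phi(x)\|\le1$, that $\Lambda^2=A$, and that $\ell$ is the hinge loss.

The next lemma is the usual gradient descent inequality \cite{zink}, in a form suited to hinge losses.

\begin{lem}[Gradient steps; proof in Appendix \ref{app:lem}]\label{lem:ogd}
Let $W_1=0$ and $W_{i+1}=W_i+\eta\,\phi(x_i)g_i^\top$, with $\eta>0$ and arbitrary $g_i\in\mathbb R^c$. Put $v_i=W_i^\top\phi(x_i)$. Then every $f\in\F$ satisfies
\[
\sum_{i=1}^n\Big(\|g_i\|_1-\langle g_i,v_i\rangle-\frac\eta2\|g_i\|_2^2\Big)
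\le\sum_{i=1}^n\big(\|g_i\|_1-\langle g_i,f(x_i)\rangle\big)+\frac A{2\eta}.
\]
\end{lem}

To reconcile the two measures, we let a prediction depart from the Hamming learner's suggestion only within an adaptive radius. The radius is updated as in online quantile tracking \cite{gc}, but multiplicatively. Its logarithm will account for SL, and the radius itself will account for HL.

\begin{lem}[Adaptive radius; proof in Appendix \ref{app:lem}]\label{lem:rad}
Let $a_+\in(0,1]$, $a_-\in(0,1)$, $p_i\in[0,1]$ and $\tau_1=2c$. In round $i$, suppose that $\tau_i$ either stays fixed, \emph{rises} to $(1+a_+p_i)\tau_i$, or \emph{falls} to $(1-a_-p_i)\tau_i$. If it rises only when $\tau_i<c$, then
\begin{align}
\ln(1+a_+)\sum_{\rm rises}p_i&\le\ln\frac1{1-a_-}\sum_{\rm falls}p_i,\label{eq:log}\\
a_-\sum_{\rm falls}p_i\tau_i&\le2c+a_+\sum_{\rm rises}p_i\tau_i.\label{eq:lin}
\end{align}
\end{lem}

\paragraph{The algorithm $\Ahs$.} Set
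\[
K=\Big\lceil\frac{k_*}{16}\Big\rceil,\qquad V=\sum_{k=0}^{K-1}\binom ck,\qquad
\eta=\frac t{2400\Psi},\qquad \xi=\frac{2^{-c}}{24}.
\]
The state consists of weights $W^h,W^s$, initially zero, and three radii $\tau^{(0)},\tau^{(1)},\tau^{(2)}$, initially $2c$.

\emph{Prediction.} Given $x$, compute $v^h=(W^h)^\top\phi(x)$ and $v^s=(W^s)^\top\phi(x)$. Let $u$ be $\frac65v^h$ clipped coordinatewise to $[-1,1]$, and put
\[
b=\sgn(v^s),\qquad m=\min\{1,\min_j|v^s_j|\},\qquad p=\min\{1,\tfrac{21}{20}m\}.
\]
Call $x$ \emph{uncertain} if $m<1/4$. The distribution $\pi(\cdot\mid x)$ on $\{\pm1\}^c$ is the sum of four parts.
\begin{itemize}
\item[(P0)] Mass $p\min\{1,\tau^{(0)}/d(b,u)\}$ at $b$. This mass is $p$ if $d(b,u)=0$.
\item[(P1)] If $x$ is uncertain, mass $\eta$ at every $y'$ with $d(y',b)<K$ and $d(y',u)\le\tau^{(1)}$.
\item[(P2)] If $x$ is uncertain, mass $\xi$ at every $y'$ with $d(y',u)\le\tau^{(2)}$.
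\item[(P3)] All remaining mass, spread according to the product distribution with mean $u$.
\end{itemize}

\emph{Update.} Given the true label $y$, let $\Delta=d(y,u)$ and $k=d(y,b)$.
\begin{itemize}
\item[(U1)] Update $W^h$ as in Lemma \ref{lem:ogd}, with step $1/3$ and $g_j=y_j\ind{y_jv^h_j<5/6}$.
\item[(U2)] Update $W^s$ with step $\eta$. If $k\ge1$, use $g_j=y_j\ind{y_j\ne b_j}/k$. If $k=0$ and $m+\eta/2<1$, use $g_j=y_j$ at one index minimizing $|v^s_j|$, and zero elsewhere. Otherwise use $g=0$.
\item[(U3)] Update $\tau^{(0)}$ as in Lemma \ref{lem:rad}, with $(a_+,a_-)=(\frac18,\frac1{10})$ and weight $p$. It falls if $k\ge1$, rises if $k=0$ and $\Delta>\tau^{(0)}$, and otherwise stays fixed.
\item[(U4)] Only if $x$ is uncertain, update $\tau^{(1)}$ and $\tau^{(2)}$ with weight $1$ and with $(a_+,a_-)=(1,\frac1{2K})$ and $(1,\frac12)$, respectively. Each rises if $\Delta$ exceeds it, and falls otherwise.
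\end{itemize}

\emph{Output.} Make one pass through $S$, and let $\pi_i$ be the prediction rule just before example $i$ is processed. The output is $\hat H=\frac1n\sum_i\pi_i$.

\begin{lem}[The parameters; proof in Appendix \ref{app:par}]\label{lem:par}
We have $\eta\le1/2400$, $\eta VK\le1/24$, and
\[
\varepsilon:=\Big(\frac{3\eta}{2K}-\frac\xi4\Big)_+\le\frac\Psi{100}.
\]
\end{lem}

On an uncertain input, (P0)--(P2) thus have total mass at most $\frac{21}{80}+\frac1{24}+\frac1{24}<1$, so $\pi$ is well defined. Training needs $O(n^2)$ kernel evaluations and $O(n^2c)$ arithmetic operations. To sample (P1), draw with probability $\eta V$ a uniform point of the ball $\{y':d(y',b)<K\}$, and revert to (P3) if it is too far from $u$. Part (P2) is sampled in the same way from the whole cube, with probability $1/24$. Prediction therefore also takes polynomial time.

\begin{thm}[The base theorem; full proof in Appendix \ref{app:base}]\label{thm:base}
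Under Assumption \ref{ass}, let $z^h_i=\frac1c\E_{\hat y\sim\pi_i(\cdot\mid x_i)}d(\hat y,y_i)$, $z^s_i=1-\pi_i(y_i\mid x_i)$ and $\theta=2^{-c}/200$. For every sequence $S$,
\begin{align}
\frac1n\sum_{i=1}^nz^h_i&\le\frac9{10}\Big(\hat R^h_*+\frac{3t}{2c}\Big)+\frac{21}n,\label{eq:baseh}\\
\frac1n\sum_{i=1}^nz^s_i&\le(1-\theta)\Big(\hat R^s_*+\frac t{2\eta}\Big)+\varepsilon.\label{eq:bases}
\end{align}
\end{thm}

The idea is as follows. Randomized rounding of $u$ pays only $3/5$ of the Hamming surrogate. This is the surrogate gap of \cite{gap,sak}, and uniform exploration as in (P2) also comes from \cite{gap}. We spend part of this gap on a second measure: (P0)--(P2) supply the probability of an exact match that the subset surrogate demands, and the radii keep their Hamming cost within a factor $3/2$.

\section{Learning guarantees between Hamming and Subset Loss}\label{sec:hs}

We first state the main theorem, then the lower bounds, and finally compare with earlier guarantees.

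\subsection{Learning guarantees of Algorithm $\Ahs$}

\begin{thm}[One classifier, Hamming and Subset Loss bounds]\label{thm:main}
Under Assumption \ref{ass}, for every distribution $D$,
\[
\E R^h_{0/1}(\hat H)\le\E\hat R^h_*+\frac{3t}{2c}+\frac{21}n,\qquad
\E R^s_{0/1}(\hat H)\le\E\hat R^s_*+1201\Psi.
\]
Moreover, let $\delta\in(0,1)$ and $L=\ln(2/\delta)$. With probability at least $1-\delta$ over $S$, both of the following hold:
\begin{align*}
R^h_{0/1}(\hat H)&\le\hat R^h_*+\frac{3t}{2c}+\frac{45L}n,\\
R^s_{0/1}(\hat H)&\le\hat R^s_*+1201\Psi+\min\Big\{\frac{400\cdot2^cL}n,\ 3\sqrt{\frac Ln}\Big\}.
\end{align*}
\end{thm}

The proof, in Appendix \ref{app:main}, applies online-to-batch conversion to Theorem \ref{thm:base}. Since $\E\hat R^h_*\le R^h_*$ and $\E\hat R^s_*\le R^s_*$, the bounds in expectation also hold with the population benchmarks. If $A\ge c$ and $\delta$ is fixed, the confidence terms are $O(t/c)$ and $O(\Psi)$, respectively.

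\subsection{Lower bounds for all algorithms}

With the hinge loss, a function in $\F$ can have zero surrogate loss on an example only if $A\ge c$. From a constant multiple of this threshold on, both rates are optimal.

\begin{thm}[Optimality of both rates]\label{thm:lower}
Take the hinge loss, $r=1$, and $4c\le A\le n$. For the linear kernel in a sufficiently large finite dimension, the following hold.
\begin{enumerate}
\item[(a)] There is a distribution on which the output $H$ of every algorithm satisfies $\E R^h_{0/1}(H)\ge\E\hat R^h_*+t/(16c)$.
\item[(b)] There is a distribution on which the output $H$ of every algorithm satisfies $\E R^s_{0/1}(H)\ge\E\hat R^s_*+\Psi/600$.
\item[(c)] Let $c\ge8$ and $k=\min\{c,\,8+\lceil\log_2(1/t)\rceil\}$. For every algorithm there is a distribution with deterministic labels on which $\E R^s_{0/1}(H)\ge R^s_*+\Psi/(512k^2)$.
\end{enumerate}
\end{thm}

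The full proof is in Appendix \ref{app:lower}. Parts (a) and (b) concern bounds of the form studied in \cite{wz}: true risk at most empirical surrogate risk plus a complexity term. Part (c) shows that passing to the population benchmark can save at most a factor of order $\min\{c,1+\ln(1/t)\}^2$ in the SL rate.

\subsection{Lower bound for sign classifiers}

\begin{thm}[Sign classifiers lose a factor of order $c$]\label{thm:proper}
Let $\alpha,\beta>0$ satisfy $\alpha\beta<c/36$, and take the hinge loss. There are a distribution on $\mathbb R^{c+1}\times\{\pm1\}^c$, a linear class $\F$ and a number $\epsilon_0>0$ such that the following holds. Every mixture $H$ of classifiers $x\mapsto\sgn(W^\top x)$, with no restriction on $\|W\|$, satisfies
\[
R^h_{0/1}(H)\ge\alpha R^h_*+\epsilon_0\qquad\text{or}\qquad R^s_{0/1}(H)\ge\beta R^s_*+\epsilon_0.
\]
\end{thm}

The full proof is in Appendix \ref{app:proper}. The bounds of \cite{wz} give leading constants $(\alpha,\beta)=(1,c)$ for $\mathcal A^h$ and $(c,1)$ for $\mathcal A^s$. Their product is thus of optimal order for sign classifiers. For $c>36$, no sharper analysis of these algorithms and no other training objective for $\sgn\circ f$ can give the pair $(1,1)$ of Theorem \ref{thm:main}.

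\subsection{Comparisons}\label{sec:cmp}

Theorem \ref{thm:main} has the smallest leading term in each column of Table \ref{tab}. It also improves the worst-case SL rate when HL is ignored.
\begin{itemize}
\item If $4^ct\le c$, then $\Psi=2^ct/c$. For fixed $c$ and $A$ the rate is $1/n$, even when the surrogate risk is large.
\item If $4^ct\ge c$ and $c=O(\ln(1/t))$, then $\Psi=\Theta(\sqrt{t/c})$.
\item If $c\ge t^{-a}$ for a fixed $a>0$, then $\Psi=\Theta(\sqrt t)$, with constants depending on $a$. The rate of gradient descent for SL alone is then optimal, and $\Ahs$ attains it together with the optimal HL guarantee.
\end{itemize}
The $\widetilde O(1/(n\sigma))$ bound of \cite{wllk} is of a different kind. It concerns a $\sigma$-strongly convex regularized risk, and gives $\widetilde O(\sqrt t)$ once the regularization bias is included.

When the surrogate risk is small, Perceptron-type bounds are better than worst-case rates. They too can be combined with the HL guarantee. If $\Ahs$ is run with $K=1$ and any $\eta\in(0,1/2400]$, its HL bounds are unchanged, and Appendix \ref{app:base} shows that
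\begin{equation}\label{eq:small}
\E R^s_{0/1}(\hat H)\le(1+3\eta)\Big(\E\hat R^s_*+\frac t{2\eta}\Big).
\end{equation}

\section{Learning guarantees between Subset and Ranking Loss}\label{sec:rank}

The third measure in \cite{wz} is Ranking Loss. It is the fraction of pairs $(j,j')$ with $y_j=1$ and $y_{j'}=-1$ for which $v_j\le v_{j'}$. Its surrogate averages $\ell(v_j-v_{j'})$ over all pairs with $y_j=1$ and $y_{j'}=-1$. Write $R^r_{0/1}$ for its risk and $R^r_*$ for the best surrogate risk in $\F$. If the predicted labels must be the top of the predicted ranking, there is no analogue of Theorem \ref{thm:main}.

\begin{pro}[Subset and Ranking Loss do conflict]\label{pro:rank}
Let $c$ be even and take the hinge loss. There are a distribution and a linear class with $R^s_*\le2/5$ and $R^r_*\le4/c$ on which every randomized rule that outputs scores and thresholds them satisfies $R^s_{0/1}+8R^r_{0/1}\ge4/5$.
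\end{pro}

The proof is in Appendix \ref{app:rank}. On this distribution, meeting the subset benchmark forces a Ranking Loss of at least $1/20$, although the ranking benchmark tends to zero with $c$.

\section{Discussions}\label{sec:disc}

\textbf{Relation to the Bayes analysis.} Dembczy\'nski et al.\ \cite{dem} compare with the Bayes risks of the two $0/1$ measures, which one classifier cannot in general attain together. Our benchmarks, like those of \cite{wz}, are surrogate risks. Theorem \ref{thm:main} says that the slack introduced by convexity is enough to absorb the conflict, for every kernel class and every distribution.

\textbf{Scope.} Theorem \ref{thm:main} concerns the output of one algorithm and is not a uniform convergence statement about $\sgn\circ f$. Theorem \ref{thm:proper} shows that this change is necessary. Our classifier is randomized, and our proof uses the convexity of $\ell$. The constants are large and not optimized, and we make no empirical claims. We leave open whether a deterministic classifier can attain the same rates, and whether the factor $k^2$ in Theorem \ref{thm:lower}(c) can be removed.

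\section{Conclusions}\label{sec:conc}

Relative to surrogate benchmarks over a kernel class, one efficiently learnable classifier attains the optimal guarantees for both HL and SL. The factor $c$ between the earlier guarantees is the price of predicting with the sign of a single score function. The number of labels still governs the SL rate, through the function $\Psi$.

\appendix

\section{Generalization analysis techniques}

\subsection{The three elementary lemmas}\label{app:lem}

\begin{proof}[Proof of Lemma \ref{lem:hinge}]
Let $-a$ be a subgradient of $\ell$ at $0$, so $|a|\le\rho$. If $a\ge0$, use $\ell(u)\ge\ell(0)-au\ge1-au$ and $\ell\ge0$. If $a<0$, then $\ell(u)\ge\ell(0)\ge1$ for $u\ge0$. Hence $\ell\ge1$ everywhere, and the claim holds with $0$ in place of $a$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ogd}]
Let $f=U^\top\phi$ with $\|U\|^2\le A$. Since $\|\phi(x_i)\|\le1$,
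\[
\|W_{i+1}-U\|^2\le\|W_i-U\|^2+2\eta\langle g_i,v_i-f(x_i)\rangle+\eta^2\|g_i\|_2^2.
\]
Summing gives $\sum_i\langle g_i,f(x_i)-v_i\rangle\le\frac A{2\eta}+\frac\eta2\sum_i\|g_i\|_2^2$. Rearrange and add $\sum_i\|g_i\|_1$ to both sides.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rad}]
A rise starts below $c$ and at most doubles the radius. Hence $0<\tau_i\le2c=\tau_1$ for all $i$, and the increments of $\ln\tau_i$ have a nonpositive sum. By concavity, $\ln(1+a_+p)\ge p\ln(1+a_+)$ and $\ln(1-a_-p)\ge p\ln(1-a_-)$ for $p\in[0,1]$. This gives \eqref{eq:log}. Inequality \eqref{eq:lin} follows from
\[
0<\tau_{n+1}=2c+a_+\sum_{\rm rises}p_i\tau_i-a_-\sum_{\rm falls}p_i\tau_i.\qedhere
\]
\end{proof}

\subsection{The parameters}\label{app:par}

\begin{proof}[Proof of Lemma \ref{lem:par}]
Let $B(x)=(ec/x)^x$ on $(0,c]$ and $B(0)=1$. This function is increasing, satisfies $e^x\le B(x)\le e^c$, and bounds $\sum_{i\le x}\binom ci$ at integers $x$. Since $\ln(ec/x)\ge1$,
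\[
\ln B(x/16)\le\frac{1+\ln16}{16}\ln B(x)\le\frac14\ln B(x).
\]
The definition of $k_*$ gives $B(k_*-1)\le1/t$, so $k_*\le1+\ln(1/t)$ and $tk_*\le1$. As $K-1\le(k_*-1)/16$,
\[
V\le B(k_*-1)^{1/4}\le\min\{t^{-1/4},e^{c/4}\}.
\]
Now $2400\eta=\max\{c2^{-c},\sqrt{tk_*}\}\le1$. Using $K\le k_*\le c$,
\[
2400\,\eta VK\le\max\big\{c^22^{-c}e^{c/4},\ t^{1/4}(1+\ln(1/t))^{3/2}\big\}\le5.
\]
Indeed, the first expression is at most $4e^{-2}/(\ln2-\frac14)^2<3$, and the second is at most $6^{3/2}e^{-5/4}<5$.

It remains to bound $\varepsilon$. If $\sqrt{tk_*}\ge c2^{-c}$, then $\Psi=\sqrt{t/k_*}$ and $3\eta/(2K)\le24\eta/k_*=\Psi/100$. Otherwise $2400\eta=c2^{-c}$, and we claim that $K\ge c/16$. This is clear for $c\le16$. For $c>16$ we have $1/t>4^c/c^2>e^c$, so $k_*=c$ and the claim follows. Therefore $3\eta/(2K)\le2^{-c}/100<\xi/4$, and $\varepsilon=0$.
\end{proof}

\subsection{The base theorem}\label{app:base}

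\begin{proof}[Proof of Theorem \ref{thm:base}]
We omit the round index where possible. Unmarked sums run over all rounds.

\emph{Step 1: the Hamming learner.} For the direction in (U1),
\[
\|g\|_1-\langle g,v^h\rangle-\tfrac16\|g\|_2^2=\sum_{j=1}^c\big(\tfrac56-y_jv^h_j\big)_+,
\qquad \|g\|_1-\langle g,f(x)\rangle\le cL_h(f(x),y).
\]
Also $\frac12|y_j-u_j|=\frac12(1-y_ju_j)\le\frac35(\frac56-y_jv^h_j)_+$. Lemma \ref{lem:ogd} with step $1/3$ yields
\begin{equation}\label{eq:T}
T:=\sum\Delta\le\tfrac35\big(cn\hat R^h_*+\tfrac32A\big).
\end{equation}

\emph{Step 2: the Hamming cost of (P0)--(P2).} A draw from the product distribution with mean $u$ has expected distance $\Delta$ from $y$. Moving one unit of mass from this distribution to $y'$ changes the expected distance by $d(y',y)-\Delta$, which is at most $d(y',u)$.

The change due to (P0) is therefore at most $p\tau^{(0)}$ when $\tau^{(0)}$ falls. In the other rounds $b=y$ and $d(b,u)=\Delta$. The change is then exactly $-p\tau^{(0)}$ if the radius rises, and is nonpositive if it stays fixed. By \eqref{eq:lin}, the total change is at most
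\[
\sum_{\rm falls}p\tau^{(0)}-\sum_{\rm rises}p\tau^{(0)}\le20c+\frac14\sum_{\rm rises}p\tau^{(0)}\le20c+\frac T4,
\]
because a radius is below $\Delta$ whenever it rises.

In an uncertain round, (P1) contributes at most $\eta V\tau^{(1)}$. The radius $\tau^{(1)}$ rises or falls in every such round, so \eqref{eq:lin} gives
\[
\sum_{\rm uncertain}\tau^{(1)}\le2K(2c+T)+T\le K(4c+3T).
\]
As $\eta VK\le1/24$, part (P1) contributes at most $c/6+T/8$ in total. Likewise, (P2) contributes at most $\tau^{(2)}/24$ per uncertain round, and $\sum_{\rm uncertain}\tau^{(2)}\le4c+3T$. Its total is also at most $c/6+T/8$. Hence $c\sum z^h\le\frac32T+21c$, and \eqref{eq:T} gives \eqref{eq:baseh}.

\emph{Step 3: the subset learner.} Define
\[
M=\begin{cases}(1-m-\eta/2)_+,&k=0,\\ 1+m-\eta/(2k),&k\ge1.\end{cases}
\]
Then $0\le M\le2$. For the direction in (U2),
\[
M\le\|g\|_1-\langle g,v^s\rangle-\tfrac\eta2\|g\|_2^2.
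\]
For $k=0$ this is an equality. For $k\ge1$ it holds because $\|g\|_2^2=1/k$, and $-y_jv^s_j=|v^s_j|\ge m$ whenever $y_j\ne b_j$. Moreover $\|g\|_1\le1$, so
\[
\|g\|_1-\langle g,f(x)\rangle=\sum_{j=1}^c|g_j|(1-y_jf_j(x))\le L_s(f(x),y).
\]
Lemma \ref{lem:ogd} yields
\begin{equation}\label{eq:M}
\sum M\le n\hat R^s_*+\frac A{2\eta}.
\end{equation}

\emph{Step 4: accounting for Subset Loss.} In each round define
\begin{align*}
\Gamma_0&=p\big(\tfrac9{10}\ind{\tau^{(0)}\text{ falls}}-\ind{\tau^{(0)}\text{ rises}}\big),\\
\Gamma_1&=\eta\big(\tfrac1K\ind{\tau^{(1)}\text{ falls}}-\ind{\tau^{(1)}\text{ rises}}\big),\\
\Gamma_2&=\tfrac\xi2\big(\ind{\tau^{(2)}\text{ falls}}-\ind{\tau^{(2)}\text{ rises}}\big).
\end{align*}
By \eqref{eq:log}, each of these has a nonnegative sum over the rounds. Here we use $\ln(10/9)\le\frac9{10}\ln(9/8)$ and $-\ln(1-\frac1{2K})\le(\ln2)/K$. Put $Z=z^s+\Gamma_0+\Gamma_1+\Gamma_2$, so that $\sum z^s\le\sum Z$. In view of \eqref{eq:M}, inequality \eqref{eq:bases} follows once we show that in every round
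\begin{equation}\label{eq:Z}
Z\le(1-\theta)M+\varepsilon\ind{m<1/4}.
\end{equation}

Let $P_0,P_1,P_2$ be the masses that (P0), (P1), (P2) put on the true label $y$. Then $z^s\le1-P_0-P_1-P_2$. If $k=0$, either $P_0=p$ or $\tau^{(0)}$ rises. Thus, in every round,
\begin{equation}\label{eq:G0}
\Gamma_0-P_0\le-p\ind{k=0}+\tfrac9{10}p\ind{k\ge1}.
\end{equation}

Case (a): $m\ge1/4$ and $k=0$. Here $\Gamma_1=\Gamma_2=0$, $M\le1$, and $m/20\ge1/80\ge\eta/2+\theta$. Hence
\[
Z\le1-p=(1-\tfrac{21}{20}m)_+\le(M-\theta)_+\le(1-\theta)M.
\]

Case (b): $m\ge1/4$ and $k\ge1$. Again $\Gamma_1=\Gamma_2=0$. Since $0.055\,m\ge0.01375\ge\eta/2+2\theta$,
\[
Z\le1+0.945\,m\le M+\eta/2-0.055\,m\le M-2\theta\le(1-\theta)M.
\]

Case (c): $m<1/4$. If $\tau^{(1)}$ falls, then $d(y,u)\le\tau^{(1)}$ and $P_1=\eta\ind{k<K}$. If it rises, then $\Gamma_1=-\eta$. Similarly, $P_2=\xi$ if $\tau^{(2)}$ falls and $P_2=0$ if it rises. Therefore
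\[
\Gamma_1-P_1\le\frac\eta K-\eta\ind{k<K},\qquad \Gamma_2-P_2=-\frac\xi2.
\]
Combining this with \eqref{eq:G0} and $\frac9{10}p\le m\le p$ gives
\[
Z\le\Big(1-m\ind{k=0}+m\ind{k\ge1}-\eta\ind{k<K}\Big)+\frac\eta K-\frac\xi2.
\]
The expression in parentheses is at most $M$ when $k<K$, including $k=0$. It equals $M+\eta/(2k)\le M+\eta/(2K)$ when $k\ge K$. Thus
\[
Z\le M+\frac{3\eta}{2K}-\frac\xi2\le M-\frac\xi4+\varepsilon\le(1-\theta)M+\varepsilon,
\]
because $\theta M\le2^{-c}/100\le\xi/4$. This proves \eqref{eq:Z}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:small}]
The preceding proof used the values of $\eta$ and $K$ only through $\eta\le1/2400$ and $\eta VK\le1/24$. Both hold for $K=V=1$ and any $\eta\le1/2400$. In an uncertain round $M\ge1/2$, so $\varepsilon\le3\eta/2\le3\eta M$. Then \eqref{eq:Z} gives $\sum z^s\le(1+3\eta)\sum M$. Apply \eqref{eq:M} and take expectations as in Appendix \ref{app:main}.
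\end{proof}

\section{Learning guarantees between Hamming and Subset Loss}

\subsection{Learning guarantees of Algorithm $\Ahs$}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix either measure, let $z_i\in[0,1]$ be its loss in round $i$, and let $\bar z=\frac1n\sum_iz_i$. The rule $\pi_i$ depends only on the first $i-1$ examples. So the conditional mean $\mu_i$ of $z_i$ given these examples is the risk of $\pi_i$, and $\frac1n\sum_i\mu_i=R_{0/1}(\hat H)$. Taking expectations in Theorem \ref{thm:base} proves the first two bounds, since $t/(2\eta)=1200\Psi$ and $\varepsilon\le\Psi/100$.

For $\lambda>0$ and $z\in[0,1]$ we have $e^{-\lambda z}\le1-(1-e^{-\lambda})z\le1-\frac\lambda{1+\lambda}z$. Hence
\[
\exp\Big(\sum_{i\le j}\big(\tfrac\lambda{1+\lambda}\mu_i-\lambda z_i\big)\Big),\qquad j=0,\dots,n,
\]
is a supermartingale. By Markov's inequality, with probability at least $1-\delta/2$,
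\begin{equation}\label{eq:otb}
R_{0/1}(\hat H)\le(1+\lambda)\Big(\bar z+\frac L{\lambda n}\Big).
\end{equation}
For HL take $\lambda=1/9$ and use \eqref{eq:baseh}. The terms beyond $\hat R^h_*+3t/(2c)$ are at most $(24+10L)/n\le45L/n$, as $L\ge\ln2$.

For SL there are two choices. With $\lambda=\theta$, inequalities \eqref{eq:bases} and \eqref{eq:otb} give $\hat R^s_*+1201\Psi+400\cdot2^cL/n$. With $\lambda=\sqrt{L/n}\le1$, the right side of \eqref{eq:otb} is at most $\bar z+3\lambda\le\hat R^s_*+1201\Psi+3\sqrt{L/n}$. This last bound is trivially valid if $L>n$. Which choice is better does not depend on $S$, so we fix it in advance. A union bound over the two measures completes the proof.
\end{proof}

\subsection{Lower bounds for all algorithms}\label{app:lower}

All vectors denoted by $\mathbf e$ below are orthonormal. In each construction an example is \emph{hard} with probability $q$. Otherwise it has $x=\mathbf e_*$ and all labels equal to $-1$. Every comparator gives each label weight $-1$ on $\mathbf e_*$. This costs $c$ in squared norm and gives zero surrogate loss on the examples that are not hard.

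Parts (a) and (b) use the familiar device of fitting random labels along orthogonal directions. Each hard example carries an independent uniform index $I\in[J]$, and its label is independent of its input. Let $X\sim\mathrm{Bin}(n,q)$ be the number of hard examples in $S$. Their indices are distinct except with probability at most $n^2/J$.

Fix $G>0$. Suppose that, whenever the indices are distinct, $\gamma\in[0,1]$ and $\gamma^2X\le G$, some comparator in $\F$ has $y_jf_j(x)=\gamma$ for all labels of all hard examples in $S$. Choose $\gamma=(1+X/G)^{-1/2}$, and use $f=0$ if two indices coincide. For $X'\sim\mathrm{Bin}(n-1,q)$ we have the identity $\E[Xh(X)]=nq\,\E h(1+X')$. Together with Jensen's inequality, it gives for either surrogate
\begin{equation}\label{eq:fit}
\E\hat R_*\le\E\Big[\frac Xn(1-\gamma)\Big]+\frac{n^2}J\le q-q\Big(1+\frac{1+nq}G\Big)^{-1/2}+\frac{n^2}J.
\end{equation}

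\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
A hard example has $x=\mathbf e_I$ and $y$ uniform on $\{\pm1\}^c$. For each hard sample point, give label $j$ weight $\gamma y_j$ on $\mathbf e_I$. The squared norm is $c+c\gamma^2X$, so we may take $G=3A/(4c)\ge3$. Let $q=t/(4c)$, so that $nq=G/3$. Every classifier has HL at least $q/2$. By \eqref{eq:fit},
\[
\E R^h_{0/1}(H)-\E\hat R^h_*\ge q\big(\sqrt{3/5}-\tfrac12\big)-\frac{n^2}J\ge\frac q4
\]
for large $J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
In the preceding construction SL is also at least $q/2$, so the gap for SL is at least $t/(16c)$. For $c\le3$ this is at least $\Psi/128$. Assume now that $c\ge4$.

Let $k=\min\{c,5k_*\}$ and $N=\sum_{i\le k}\binom ci\ge2^k\ge16$. A hard example has $x=(\mathbf e_0+\mathbf e_I)/\sqrt2$, and $y$ is uniform among the $N$ vectors with at most $k$ positive entries. Every classifier has SL at least $q(1-1/N)$.

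Give every label weight $-\sqrt2\gamma$ on $\mathbf e_0$. For each hard sample point, give its positive labels weight $2\sqrt2\gamma$ on $\mathbf e_I$. All hard margins equal $\gamma$, and the squared norm is at most $3c+8k\gamma^2X$. We may thus take $G=A/(32k)\ge1/8$. By \eqref{eq:fit}, the gap is at least $Q-n^2/J$, where
\[
Q=q\Big[\Big(9+\frac{32kq}t\Big)^{-1/2}-\frac1N\Big].
\]
Choose $q=\min\{1,tN^2/(256k)\}$. Then $9+32kq/t\le N^2/4$, so the first term in the bracket is at least $2/N$. If $q<1$, this gives $Q\ge q/N=tN/(256k)$. If $q=1$, it gives $Q\ge\frac12(9+32k/t)^{-1/2}\ge\frac12(41k/t)^{-1/2}$. In both cases
\[
Q\ge\frac1{256}\min\Big\{\frac{tN}k,\sqrt{\frac tk}\Big\}.
\]
If $k=c$, then $N=2^c$ and $k\le5k_*$, so the minimum is at least $\Psi/\sqrt5$. If $k=5k_*<c$, then $N\ge(c/k)^k$ and $N\ge2^k$ give
\[
N\ge(c/k)^{k/5}\,2^{4k/5}=\Big(\frac{16c}{5k_*}\Big)^{k_*}\ge\Big(\frac{ec}{k_*}\Big)^{k_*}\ge\frac1t.
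\]
Since also $N\ge k$, we get $N\ge\sqrt{k/t}$. The minimum is then $\sqrt{t/k}\ge\Psi/\sqrt5$. As $256\sqrt5<600$, a large $J$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(c)]
With $k$ as in the statement, set
\[
\gamma=\max\Big\{2^{4-k},\sqrt{\frac t{16k^3}}\Big\}\le1,\qquad q=\frac t{16k^3\gamma^2}\le1,\qquad J=\lceil knq\rceil.
\]
Since $A\ge4k$ and $k\ge8$, we have $nq=\min\{n,\,A4^k/(4096k^3)\}\ge1$. Hence $k\le J\le2knq$.

Draw independent uniform signs $\sigma_{j,i}$ for $j\in[k]$ and $i\in[J]$. They determine the distribution. A hard example has independent uniform indices $I_1,\dots,I_k\in[J]$, and
\[
x=\frac1{\sqrt2}\Big(\mathbf e_0+\frac1{\sqrt k}\sum_{j=1}^k\mathbf e_{j,I_j}\Big),\qquad
y_j=\begin{cases}\sigma_{j,I_j},&j\le k,\\-1,&j>k.\end{cases}
\]
Give label $j\le k$ weight $\gamma\sqrt{2k}\,\sigma_{j,i}$ on each $\mathbf e_{j,i}$. Give label $j>k$ weight $-\sqrt2\gamma$ on $\mathbf e_0$. All hard margins equal $\gamma$. The squared norm is at most
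\[
3c+2k^2J\gamma^2\le3c+4k^3nq\gamma^2=3c+A/4\le A.
\]
Thus $R^s_*\le q(1-\gamma)$ for every $\sigma$.

Condition on a sample with $X$ hard examples, and draw a hard test point. The events that the pairs $(j,I_j)$ occurred in the sample are independent, and each has probability at most $X/J$. The signs of unseen pairs remain independent and uniform. Averaged over $\sigma$, the probability of an exact match is therefore at most $2^{-k}(1+X/J)^k\le2^{-k}e^{kX/J}$. Since $e^s-1\le2s$ on $[0,1]$,
\[
\E e^{kX/J}\le\exp\big(nq(e^{k/J}-1)\big)\le e^2<8.
\]
So for some $\sigma$ the expected SL is at least $q(1-2^{3-k})\ge q(1-\gamma/2)$. The gap is at least
\[
\frac{q\gamma}2=\min\Big\{\frac{2^kt}{512k^3},\ \frac{\sqrt t}{8k^{3/2}}\Big\}.
\]
The second term is at least $\Psi/(512k^2)$, because $\Psi\le\sqrt t$. If $k=c$, so is the first, by \eqref{eq:psi}. If $k<c$, then $2^kt\ge1$, so $2^kt\ge2^{k/2}\sqrt t\ge k\Psi$, and the same bound follows.
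\end{proof}

\subsection{Lower bound for sign classifiers}\label{app:proper}

\begin{proof}[Proof of Theorem \ref{thm:proper}]
Choose $q_0,q_1>0$ with $q_0+2cq_1=1$ and $q_0/q_1=\sqrt{\alpha c/\beta}$. The distribution has the following points.
\begin{itemize}
\item The point $\mathbf e_0$, with mass $q_0$ and all labels positive.
\item For each $j\in[c]$, the point $\mathbf e_j$, with mass $q_1$ and all labels positive.
\item For each $j\in[c]$, the point $-\mathbf e_0-\mathbf e_j$, with mass $q_1$ and only label $j$ positive.
\end{itemize}
Take $r=\sqrt2$ and $\Lambda^2=9c(c+1)$.

If all weights equal $1$, label $j$ has nonzero hinge loss only at $-\mathbf e_0-\mathbf e_j$, where the loss is $3$. Hence $R^h_*\le3q_1$. Alternatively, give label $j$ weight $-2$ on $\mathbf e_0$, weight $1$ on $\mathbf e_j$, and weight $3$ on the other coordinates. All hinge losses then vanish except at $\mathbf e_0$, where they equal $3$. Hence $R^s_*\le3q_0$.

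Now take any $W$, and let $s$ be the fraction of labels $j$ with $\langle w_j,\mathbf e_0\rangle\le0$. These labels are wrong at $\mathbf e_0$, so HL is at least $sq_0$. For every other label $j$, the scores at $\mathbf e_j$ and $-\mathbf e_0-\mathbf e_j$ have a negative sum, so label $j$ is wrong at one of these two points. The pairs of points are disjoint for different $j$, so SL is at least $(1-s)cq_1$. Therefore
\[
\frac{R^h_{0/1}(H)}{q_0}+\frac{R^s_{0/1}(H)}{cq_1}\ge1
\]
for every sign classifier, and by linearity for every mixture. On the other hand,
\[
\frac{\alpha R^h_*}{q_0}+\frac{\beta R^s_*}{cq_1}\le6\sqrt{\alpha\beta/c}<1.
\]
The claim follows with $\epsilon_0=\big(1-6\sqrt{\alpha\beta/c}\big)\big/\big(q_0^{-1}+(cq_1)^{-1}\big)$.
\end{proof}

\section{Learning guarantees between Subset and Ranking Loss}\label{app:rank}

\begin{proof}[Proof of Proposition \ref{pro:rank}]
Use a single input with $\phi(x)=1$, and let $\Lambda^2=4c$. With probability $4/5$ the label is the vector $y'$ whose positive entries are the first $c/2$. With probability $1/5$ only label $c$ is positive.

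The score vector $y'$ shows that $R^s_*\le2/5$. Next, give score $1$ to the first $c/2$ labels, score $2$ to label $c$, and score $0$ to the rest. The ranking surrogate is $4/c$ on $y'$ and zero on the other label vector. Hence $R^r_*\le4/c$.

Suppose a rule predicts $y'$ with probability $s$. Its SL is at least $\frac45(1-s)$. Whenever it predicts $y'$, it ranks the first $c/2$ labels above label $c$. Its Ranking Loss is thus at least $\frac s5\cdot\frac{c/2}{c-1}\ge\frac s{10}$. Adding eight times this bound to the first proves the claim.
\end{proof}

\end{document}
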